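# Sharp Rates of the Penalty Method for the Stackelberg Problem with a Jointly Convex Lower Level under Almost Every Linear Perturbation

Claude

*Autonomous unpublished manuscript*

***Abstract*—The penalty method of Shimizu and Lu is studied for Stackelberg problems with a jointly convex lower level, nonempty bounded lower-level feasible sets, and compact convex upper-level constraints on the leader's variables only. A linear term is added to the follower's objective. The error in the optimal value at penalty parameter $s$ is measured in the worst case over convex 1-Lipschitz upper-level objectives. If the leader has $N$ variables and the follower at least two, then for almost every linear term the error is at most $s^{-1/2}$, $s^{-1/3}$, $s^{-1/7}$, and $(\log s)^{-1}$ for $N=1,2,3,4$, up to $o(1)$ in the exponents. Each exponent is best possible, and for $N\ge5$ convergence can be arbitrarily slow. With one follower variable the sharp rate is $s^{-1/(N+1)+o(1)}$.**

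## I. Introduction

In a Stackelberg problem the leader chooses $x\in R^N$, and the follower answers with an optimal solution $y\in R^n$ of a problem parameterized by $x$. Shimizu and Lu [13] observed that, when the lower level is convex in $(x,y)$ jointly, penalizing the follower's optimality gap leads to concave programs that can be solved globally. They proved convergence as the penalty parameter $s$ tends to infinity, and noted that their theorem gives no exact penalty factor. Joint convexity also underlies recent algorithms for hyperparameter selection [14].

How large must $s$ be? No bound covers all convex problems, since the follower's minimum can be arbitrarily flat. We ask whether slow convergence is exceptional, in the sense that almost every linear perturbation of the follower's objective removes it.

Known rates rest on growth assumptions. Ye and Zhu [15] obtained exact penalization from uniformly weak sharp minima. Shen, Xiao, and Chen [12] obtained the error $O(1/s)$ from quadratic growth uniform in $x$, and Chen *et al.* [3] treated Hölder growth when the lower level has no parameter.

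Perturbation supplies growth at most values of $x$. For fixed $x$, Alexandrov's theorem applied to the conjugate function gives quadratic growth for almost every linear term. For smooth data, Jiang *et al.* [6] obtained regularity outside a null set of $x$ (see also [5], [9]). For semialgebraic data, Bolte *et al.* [2] obtained it on an open dense set. The leader, however, is free to choose an exceptional $x$. Ke *et al.* [8] did treat such points, for generic smooth data with $N=1$, but their reformulation keeps lower-level stationarity as a constraint. We know of no earlier rate that follows from convexity and perturbation alone.

This paper determines the sharp rates, under the assumptions of Section II and in the worst case over convex 1-Lipschitz upper-level objectives. They are listed in Table I. A power rate is guaranteed exactly when the leader has at most three variables or the follower has one.

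**TABLE I.** Sharp rates for almost every perturbation, up to $o(1)$ in the exponent

| | $N=1$ | $N=2$ | $N=3$ | $N=4$ | $N\ge5$ |
|---|---|---|---|---|---|
| $n=1$ | $s^{-1/2}$ | $s^{-1/3}$ | $s^{-1/4}$ | $s^{-1/5}$ | $s^{-1/(N+1)}$ |
| $n\ge2$ | $s^{-1/2}$ | $s^{-1/3}$ | $s^{-1/7}$ | $(\log s)^{-1}$ | no rate |

We first replace the lower level by its Moreau envelope. We then estimate the measure of the bad perturbations by locating the first level at which the follower's set of approximate solutions becomes wide in two directions. Finally, we construct problems that attain the bounds.

Several ideas come from geometry. The scarcity of flat pieces on convex surfaces goes back to Ewald, Larman, and Rogers [4], and Pavlica and Zajíček [10] connected it with differences of convex functions. Proposition 4 is an estimate of near-critical values in the sense of Yomdin [16], at a borderline smoothness of the kind treated qualitatively by Bates [1]. Proposition 6 is a finite-stage version of Kaufman's singular map [7].

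## II. Problem Formulation

Let $z=(x,y)$ and $S(x)=\{y\mid g(x,y)\le0\}$. The leader is restricted to a set $X\subset R^N$.

*Assumption 1:* The function $f$ and the components of $g$ are finite and convex on $R^N\times R^n$.

*Assumption 2:* $X$ is nonempty, compact, and convex. The sets $S(x)$ are nonempty and uniformly bounded for $x$ in a neighborhood of $X$.

The set $K=\{z\mid x\in X,\ y\in S(x)\}$ is then compact and convex. For $a\in R^n$, define
$$w_a(x)=\min_{y\in S(x)}\{f(x,y)-a\cdot y\},\qquad \Delta_a(z)=f(z)-a\cdot y-w_a(x).$$
The graph of the follower's optimal responses is $\Gamma_a=\{z\in K\mid\Delta_a(z)=0\}$.

The function $w_a$ is convex and bounded near $X$. Hence it is continuous on $X$, and its subgradients there are bounded uniformly for $a$ in a bounded set.

For a continuous upper-level objective $F$, the Stackelberg problem and its penalization have the values
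$$V_a(F)=\min_{\Gamma_a}F,\qquad V_a^s(F)=\min_K\,(F+s\Delta_a).$$
The second is the auxiliary problem (7) of [13], after elimination of its variable $t_1$. We study
$$E_a(s)=\sup\{V_a(F)-V_a^s(F)\mid F\text{ convex and 1-Lipschitz}\}.$$

*Proposition 1:* We have
$$E_a(s)=\max_{z\in K}\{\operatorname{dist}(z,\Gamma_a)-s\Delta_a(z)\},\tag{1}$$
and the supremum is unchanged if convexity of $F$ is dropped.

*Proof:* Every 1-Lipschitz $F$ satisfies $V_a(F)\le F(z)+\operatorname{dist}(z,\Gamma_a)$. Applying this at a minimizer of $F+s\Delta_a$ gives one inequality. The convex functions $F=|\cdot-z|$ give the other. ∎

When $n=1$ or $N\le3$, put
$$q=\begin{cases}N+2,& n=1\text{ or }N\le2,\\ 8,& n\ge2\text{ and }N=3.\end{cases}$$

## III. Problem Transformation

Let Assumptions 1 and 2 hold, and fix a cube $A\subset R^n$. In this section and the next, $C$ denotes constants depending only on $f,g,X,A$, and "meas" denotes Lebesgue outer measure.

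For $0<\varepsilon\le r^2\le1$, let $B(\varepsilon,r)$ be the set of $a\in A$ for which some $z_0=(x_0,y_0)\in K$ satisfies
$$\Delta_a(z_0)\le\varepsilon,\qquad \operatorname{dist}(z_0,\Gamma_a)>19\sqrt n\,r.$$

Let $\varphi=f$ on $K$ and $\varphi=+\infty$ elsewhere. For $\zeta=(u,v)\in R^N\times R^n$, define the Moreau envelope
$$e(\zeta)=\min_z\{\varphi(z)+\tfrac12|z-\zeta|^2\},$$
and let $J\zeta$ be the minimizer. It is standard [11] that $e$ is convex and differentiable, that $\nabla e(\zeta)=\zeta-J\zeta\in\partial\varphi(J\zeta)$, and that $J$ and $\nabla e$ are 1-Lipschitz. Since $K$ is compact, $e$ grows quadratically.

*Proposition 2:* If $a\in B(\varepsilon,r)$, there are a point $\zeta_0=(u_0,v_0)$ and a function
$$D(u,v)=e(u,v)-p\cdot u-a\cdot v+\text{const}$$
with the following properties.

1) $D\ge0$, $D(\zeta_0)\le\varepsilon$, and $|\zeta|\le C$ whenever $D(\zeta)\le16$.
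2) $|\nabla D|\le\sqrt{2D}$, so $\sqrt{2D}$ is 1-Lipschitz.
3) $\nabla_vD(\zeta)\ne0$ whenever $|\zeta-\zeta_0|\le17\sqrt n\,r$.

*Proof:* Take $p\in\partial w_a(x_0)$ and put $\xi=(p,a)$, so that $|\xi|\le C$. The function
$$\psi(z)=\varphi(z)-a\cdot y-w_a(x_0)-p\cdot(x-x_0)$$
is nonnegative, and $\psi(z_0)\le\varepsilon$. Put
$$D(\zeta)=\min_z\{\psi(z)+\tfrac12|z+\xi-\zeta|^2\},\qquad\zeta_0=z_0+\xi.$$
Expanding the square shows that $D$ has the stated form. Property 1) follows by taking $z=z_0$ and by noting that $D(\zeta)\ge\frac12\operatorname{dist}(\zeta-\xi,K)^2$.

Property 2) follows from $0\le D(\zeta-\nabla D(\zeta))\le D(\zeta)-\frac12|\nabla D(\zeta)|^2$.

If $\nabla_vD(\zeta)=0$, then $(\nabla_ue(\zeta),a)\in\partial\varphi(J\zeta)$, so $J\zeta\in\Gamma_a$. Also $z_0-J\zeta_0=\nabla D(\zeta_0)$ has norm at most $2r$. Thus $\operatorname{dist}(z_0,\Gamma_a)\le|\zeta-\zeta_0|+2r$, which proves 3). ∎

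We next eliminate all but one or two follower variables. For $I\subset\{1,\dots,n\}$, put
$$e_I(u,v_I)=\min_{v_k,\ k\notin I}\Big\{e(u,v)-\sum_{k\notin I}a_kv_k\Big\}.$$
This function does not depend on $p$ or $a_I$. It is convex, and $e_I-\frac12|\cdot|^2$ is concave, so its gradient is 1-Lipschitz. That gradient consists of the corresponding components of $\nabla e$ at any minimizer. Both $e_I$ and its gradient depend continuously on the remaining $a_k$, so the covering sets used below are measurable.

Minimizing $D$ over the same variables gives
$$D_I=e_I-p\cdot u-a_I\cdot v_I+\text{const}\ge0,$$
which again has property 2). We write $e_i,D_i$ when $I=\{i\}$.

*Proposition 3:* Let $Q\subset R^N$ be a closed cube containing $u_0$, and let $T=[t-r,t+r]$. Suppose that $D_i(u_0,\cdot)\le\varepsilon$ on $T$ and that $\partial D_i/\partial v_i$ has no zero on $Q\times T$. Then $a_i$ is within $\varepsilon/r$ of the minimum or the maximum of $\partial e_i/\partial v_i$ over $Q\times T$.

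*Proof:* The derivative $\partial D_i/\partial v_i=\partial e_i/\partial v_i-a_i$ has constant sign on the connected set $Q\times T$. By convexity, its absolute value at $(u_0,t)$ is at most $\varepsilon/r$. ∎

## IV. Convergence Rate of the Exterior Penalty Method

The case $N=4$ needs the following estimate.

*Proposition 4:* Let $\Phi:R^4\to R^2$ have a 3-Lipschitz derivative. Let $Z$ be the set of points of a unit cube at which $\|\Phi'\|\le\eta$. For $\eta$ below an absolute constant, the $\eta^2$-neighborhood of $\Phi(Z)$ has area at most an absolute constant times
$$\Lambda(\eta)=\frac{(\log\log(1/\eta))^8}{(\log(1/\eta))^4}.$$

*Proof:* See Appendix A. ∎

*Proposition 5:* For sufficiently small $\varepsilon$ and $\varepsilon\le r^2\le1$,
$$\operatorname{meas}B(\varepsilon,r)\le C\begin{cases}\varepsilon r^{-N-2},& n=1\text{ or }N=1,\\ \varepsilon r^{-4}\log(1/\varepsilon),& n\ge2,\ N=2,\\ \varepsilon^{1/2}r^{-4},& n\ge2,\ N=3,\\ \Lambda(\varepsilon)\,r^{-4},& n\ge2,\ N=4.\end{cases}$$

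*Proof:* Let $a\in B(\varepsilon,r)$, and take $D$ and $\zeta_0$ from Proposition 2.

*A Flat Segment:* Let $v^*$ minimize $D(u_0,\cdot)$. By property 3), $|v^*-v_0|_\infty>17r$. Let $i$ index a component of $v^*-v_0$ of largest absolute value, and let $\theta$ be the multiple of this vector with $\theta_i=1$. Then $|\theta|_\infty=1$.

Choose $\bar v$ on the segment $[v_0,v^*]$ with $\bar v_i\in r\mathbb Z$ and $2r\le|\bar v-v_0|_\infty\le3r$. By convexity,
$$D(u_0,\bar v+t\theta)\le\varepsilon\qquad(|t|\le2r).\tag{2}$$
Put $T=[\bar v_i-r,\bar v_i+r]$. Then $D_i(u_0,\cdot)\le\varepsilon$ on $T$.

If $n=1$, take $Q\ni u_0$ from a fixed grid of cubes of diameter $r$. Proposition 3 applies by property 3). There are at most $Cr^{-N-1}$ pairs $(Q,T)$, and each confines $a$ to a set of measure at most $4\varepsilon/r$. This settles $n=1$. Assume from now on that $n\ge2$.

*The First Wide Level:* Let $\Sigma_\delta=\{v\mid D(u_0,v)\le\delta\}$. Call $\delta$ *wide* if, for some $j\ne i$, the projection of $\Sigma_\delta$ on the coordinates $(i,j)$ contains three points
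$$b,\quad b+(r,0),\quad b+(0,r),$$
where $b\in r\mathbb Z^2$ has first coordinate $\bar v_i$.

If $\delta\ge4r^2$, then by property 2) $\Sigma_\delta$ contains the ball of radius $\sqrt2\,r$ about $\bar v$, so $\delta$ is wide. Let $\delta$ be the first wide number among $\varepsilon,4\varepsilon,16\varepsilon,\dots$, with corresponding $j$ and $b$. Then $\delta\le16r^2$, and $|b|\le C$ by property 1).

Take $Q\ni u_0$ from a fixed grid of cubes of diameter $\sqrt\delta/8$, and let $u_Q$ be its center. With $I=\{i,j\}$, define
$$\Phi(u)=\big(e_I(u,b+(r,0))-e_I(u,b),\ \ e_I(u,b+(0,r))-e_I(u,b)\big).$$
Replacing $e_I$ by $D_I$ in this formula gives $\Phi(u)-r(a_i,a_j)$. The three values of $D_I$ lie in $[0,\delta]$ at $u_0$, and hence in $[0,2\delta]$ at $u_Q$. Therefore
$$|(a_i,a_j)-\Phi(u_Q)/r|_\infty\le2\delta/r.\tag{3}$$

*The Preceding Level:* We claim that Proposition 3 applies to $Q\times T$ if $\delta\ge16\varepsilon$.

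Otherwise, there is $(u,v)$ with $u\in Q$, $v_i\in T$, and $\nabla_vD(u,v)=0$. Then $D(u,v)\le D(u,v_0)$, and two applications of property 2) give
$$\sqrt{2D(u_0,v)}\le\sqrt{2\varepsilon}+2|u-u_0|\le\tfrac12\sqrt{2\delta}.$$
Together with (2), this shows that $\Sigma_{\delta/4}$ contains the triangle with vertices $v$ and $\bar v\pm2r\theta$.

For $k\ne i$, put $h_k=v_k-\bar v_k-(v_i-\bar v_i)\theta_k$. Suppose $h_k\ge12r$. Since $|v_i-\bar v_i|\le r$, the projection of the triangle on the coordinates $(i,k)$ contains
$$\{(\bar v_i+t,\ \bar v_k+t\theta_k+\sigma)\mid |t|\le r,\ 0\le\sigma\le4r\}.$$
This set contains $\{\bar v_i,\bar v_i+r\}\times[\bar v_k+r,\bar v_k+3r]$. Thus $\delta/4$ is wide, contrary to the choice of $\delta$. The case $h_k\le-12r$ is symmetric.

It follows that $|v-\bar v|_\infty\le13r$, so $|v-v_0|_\infty\le16r$. Since also $|u-u_0|\le r/2$, this contradicts property 3), and the claim is proved.

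*Counting:* For each $\delta$ there are at most $C\delta^{-N/2}r^{-2}$ choices of $(i,j,Q,b)$, and $b$ determines $T$. Fix one choice and the coordinates $a_k$, $k\notin I$. By (3), $a_j$ lies in an interval of length $4\delta/r$.

Once $a_j$ is also fixed, $a_i$ lies in a set of measure at most $16\varepsilon/r$. This follows from (3) if $\delta\le4\varepsilon$, and from Proposition 3 otherwise. By Fubini's theorem, the level $\delta$ contributes at most
$$C\varepsilon r^{-4}\delta^{1-N/2}.\tag{4}$$
Summing over $\delta=4^m\varepsilon\le16r^2$ gives the assertions for $N=1,2,3$.

Let $N=4$. By (4), the levels $\delta>\sqrt\varepsilon$ contribute at most $C\sqrt\varepsilon\,r^{-4}$. If $\delta\le\sqrt\varepsilon$, put $\eta=4\varepsilon^{1/4}$. The expression of $\Phi$ through $D_I$ and property 2) give
$$\|\Phi'(u_0)\|\le4\sqrt\delta\le\eta,\qquad|\Phi(u_0)-r(a_i,a_j)|\le2\delta\le\eta^2.$$
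The derivative $\Phi'$ is 3-Lipschitz, and $|u_0|\le C$. For fixed $(i,j,b)$ and $a_k$, $k\notin I$, Proposition 4 therefore confines $(a_i,a_j)$ to a set of area $C\Lambda(\varepsilon)r^{-2}$. There are at most $Cr^{-2}$ choices of $(i,j,b)$, which gives the last assertion. ∎

*Theorem 1:* Let Assumptions 1 and 2 hold. For almost every $a\in R^n$, the following statements hold.

1) If $n=1$ or $N\le3$, then for every $\gamma\in(0,1/q)$ there is a constant $C_{a,\gamma}$ such that
$$\operatorname{dist}(z,\Gamma_a)\le C_{a,\gamma}\,\Delta_a(z)^\gamma\qquad(z\in K).\tag{5}$$
Consequently, $E_a(s)\le s^{-1/(q-1)+o(1)}$ as $s\to\infty$.

2) If $N=4$ and $n\ge2$, then $E_a(s)\le(\log s)^{-1+o(1)}$ as $s\to\infty$.

*Proof:* In case 1), take $\varepsilon_k=2^{-k}$ and $r_k=k\varepsilon_k^{1/q}$. In case 2), take $\varepsilon_k=\exp(-2^k)$ and $r_k=k^32^{-k}$. Proposition 5 gives $\operatorname{meas}B(\varepsilon_k,r_k)\le Ck^{-3}$ for large $k$.

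By the Borel–Cantelli lemma, for almost every $a\in A$ and all large $k$, every $z\in K$ satisfies
$$\Delta_a(z)\le\varepsilon_k\ \Longrightarrow\ \operatorname{dist}(z,\Gamma_a)\le19\sqrt n\,r_k.\tag{6}$$
Countably many cubes $A$ cover $R^n$. In case 1), (6) and the boundedness of $K$ give (5).

Let $z$ attain the maximum in (1), and put $\rho=\operatorname{dist}(z,\Gamma_a)$. Since $E_a(s)\ge0$, we have $\Delta_a(z)\le\rho/s$. Also $E_a(s)\le\rho$.

In case 1), (5) gives $\rho=O(s^{-\gamma/(1-\gamma)})$, and we let $\gamma$ tend to $1/q$. In case 2), apply (6) with the largest $k$ for which $\varepsilon_k\ge(1+\operatorname{diam}K)/s$. ∎

*Remark 1:* In case 1), (5) makes $\Delta_a^\gamma$ an exact penalty for all Lipschitz objectives at once. If $F$ is $L$-Lipschitz and $s>LC_{a,\gamma}$, the minimizers of $F+s\Delta_a^\gamma$ on $K$ are exactly the Stackelberg solutions.

## V. Sharpness of the Rates

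The examples are built from maps whose images have measure zero but have large neighborhoods. Call a smooth map $\tau:R^N\to R^k$ *admissible* if its image is a null set and $|\tau|,\|\tau'\|,\|\tau''\|\le1$. Let $W(\tau,h)$ be the closed $h$-neighborhood of $\tau([0,1]^N)$.

*Proposition 6:* For $N\ge3$ and every integer $m\ge2$, there is an admissible $\tau:R^N\to R^2$ with
$$\operatorname{meas}W(\tau,4^{-m})\ge c_N\begin{cases}m^{-4}2^{-m},&N=3,\\ m^{-4},&N=4,\\ 1,&N\ge5,\end{cases}$$
where $c_N>0$ depends only on $N$.

*Proof:* See Appendix B. ∎

From now on, let $r_j=2^{-j}$, $X=[0,1]^N$, and $S(x)=[-1,2]^n$.

*Proposition 7:* Let $k\le\min\{2,n\}$. Suppose that for all large $j$ we have an admissible $\tau_j:R^N\to R^k$ and a number $h_j\in(0,1]$ with
$$\operatorname{meas}W(\tau_j,h_j)\ge j^3r_j^N.\tag{7}$$
Then there are a convex $f$ with Lipschitz gradient and a 1-Lipschitz $F_1$ such that, with $F_2(z)=\frac12|z|^2-f(z)$, the following statements hold for almost every $a\in[0,1]^n$.

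1) $F_1\ge0$ and $F_2\ge0$ on $\Gamma_a$.
2) For every $j\ge j_0(a)$, some $z\in K$ satisfies
$$\Delta_a(z)\le r_j^2h_j,\qquad F_1(z)\le-cr_j,\qquad F_2(z)\le-cr_j^2.$$

Here $c>0$ depends only on $N$ and $n$.

*Proof:* We construct the conjugate of $f$ as a function of $\xi=(p,a)\in R^d$, where $d=N+n$. Write $a=(a',a'')$ with $a'\in R^k$.

*One Tile:* Fix smooth functions $\chi,\beta:R^d\to[0,1]$ such that $\chi=1$ on $[-3,3]^d$ and $\beta=1$ on $[-2,2]^d$, with supports in $(-4,4)^d$ and $(-3,3)^d$, respectively. For $0<\mu\le1$, put
$$\Psi_j(\xi)=\chi(\xi)\,|a'-\tau_j(p)|-\mu\beta(\xi).$$
This is the maximum over $|\omega|\le1$ of the smooth functions $\chi\,\omega\cdot(a'-\tau_j(p))-\mu\beta$. Their derivatives of order at most two are bounded by a constant $C_0\ge1$ depending only on $N$ and $n$. Put $\alpha=1/(2C_0)$, and choose $\mu$ so that
$$\mu\le\alpha/8,\qquad\mu|\nabla\beta|\le\tfrac12.$$

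A *tile of level $j$* is an open cube $\xi_\nu+r_j(-4,4)^d$, with center $\xi_\nu=(p_\nu,a_\nu)$. It *serves* $a$ if
$$(a-a_\nu)/r_j\in W(\tau_j,h_j)\times[-1,1]^{n-k}.$$
The set on the right lies in $[-2,2]^n$.

*Placement of the Tiles:* For large $j$, the slab $\{p\in X\mid1/(j+1)<p_1<1/j\}$ contains at least $c'j^{-2}r_j^{-N}$ disjoint open cubes of side $8r_j$. For each cube, choose an independent uniformly distributed translate of the lattice $8r_j\mathbb Z^n$. Use the tiles for which $p_\nu$ is the center of the cube and $a_\nu$ is a point of that translate in $[-1,2]^n$. All these tiles are disjoint.

By (7), the tiles over one cube serve a given $a\in[0,1]^n$ with probability at least $8^{-n}j^3r_j^N$. Hence $a$ is unserved at level $j$ with probability at most $\exp(-c''j)$, where $c''>0$. Fix translates for which the unserved set has at most this measure. By the Borel–Cantelli lemma, almost every $a\in[0,1]^n$ is served at all large levels.

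*The Functions:* Put $P(\xi)=\alpha r_j^2\Psi_j((\xi-\xi_\nu)/r_j)$ on each tile of level $j$, and $P=0$ elsewhere. Then $P$ is bounded and 1-Lipschitz, and $P+\frac14|\cdot|^2$ is convex. Indeed, these properties hold when only finitely many tiles are used, and they pass to the uniform limit.

Let $H=\frac12|\cdot|^2+P$ and $f=H^*$. Since $H$ is strongly convex, $f$ is finite and convex with Lipschitz gradient. If $z\in\partial H(\xi)$, or equivalently $\xi=\nabla f(z)$, then
$$|z-\xi|\le1,\qquad F_2(z)=\tfrac12|z-\xi|^2+P(\xi).\tag{8}$$
Define $F_1(z)=-\operatorname{dist}(z,\{F_2\ge0\})$.

*Proof of 1):* Since $f-\frac12|\cdot|^2$ is bounded, $f(x,y)-a\cdot y$ has unconstrained minimizers in $y$. By (8), they all lie in $[-1,2]^n$. Hence every $z\in\Gamma_a$ belongs to $\partial H(\xi)$ for some $\xi=(p,a)$.

Exclude the null set of $a$ for which $a'\in a_\nu'+r_j\tau_j(R^N)$ for some tile. If $P(\xi)\ge0$, then $F_2(z)\ge0$ by (8).

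If $P(\xi)<0$, then $\xi$ lies in a tile, and its rescaled position lies in $(-3,3)^d$, where $\chi=1$. By the exclusion, the norm in $\Psi_j$ does not vanish there, so it is differentiable with unit gradient in $a'$. Hence $|z-\xi|=|\nabla P(\xi)|\ge\alpha r_j/2$, and
$$F_2(z)\ge(\alpha^2/8-\alpha\mu)r_j^2\ge0.$$
In both cases $F_1(z)=0$.

*Proof of 2):* Let a tile of level $j$ serve $a$, and put $\hat a=(a-a_\nu)/r_j$. Choose $\hat p\in[0,1]^N$ with $|\hat a'-\tau_j(\hat p)|\le h_j$, and put
$$\xi=\xi_\nu+r_j(\hat p,\hat a)=(p,a),\qquad z=\xi_\nu+r_j(\hat p,\tau_j(\hat p),\hat a'').$$
Then $z\in K$ and $|z-\xi|\le r_jh_j$.

The point $z$ minimizes $P$ on the tile, with $P(z)=-\alpha\mu r_j^2$. Therefore $z\in\partial H(z)$, which gives $F_2(z)=P(z)$ and $\nabla F_2(z)=0$. Convexity of $f$ now yields, for every $\tilde z$,
$$F_2(\tilde z)\le-\alpha\mu r_j^2+\tfrac12|\tilde z-z|^2.$$
Thus $F_1(z)\le-\sqrt{2\alpha\mu}\,r_j$, and we may take $c=\alpha\mu$.

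Finally, Fenchel's inequality gives $w_a(x)\ge p\cdot x-H(\xi)$. Consequently,
$$\begin{aligned}\Delta_a(z)&\le f(z)+H(\xi)-\xi\cdot z=\tfrac12|z-\xi|^2+P(\xi)-P(z)\\&\le\tfrac12r_j^2h_j^2+\alpha r_j^2h_j\le r_j^2h_j.\end{aligned}$$
∎

*Theorem 2:* For each $N,n\ge1$, there are a problem satisfying Assumptions 1 and 2, with box constraints and Lipschitz $\nabla f$, and a 1-Lipschitz function $F$, not necessarily convex, with the following property. For almost every $a\in[0,1]^n$ and all sufficiently large $s$,
$$E_a(s)\ge V_a(F)-V_a^s(F)\ge\begin{cases}s^{-1/(q-1)-o(1)},&n=1\text{ or }N\le3,\\ (\log s)^{-1-o(1)},&n\ge2,\ N=4,\\ \Omega(s),&n\ge2,\ N\ge5.\end{cases}$$
In the last case, $\Omega$ is any positive function tending to zero, prescribed in advance.

*Proof:* The first inequality follows from Proposition 1. For the second, we apply Proposition 7 with $F=F_1$, which gives
$$V_a(F_1)-V_a^s(F_1)\ge cr_j-sr_j^2h_j\qquad(j\ge j_0(a)).\tag{9}$$

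*Power Rates:* If $n=1$ or $N\le2$, take $k=1$, $\tau_j=0$, and $h_j=j^3r_j^N$. If $N=3$ and $n\ge2$, use Proposition 6 with $m=\lfloor3j-8\log_2j\rfloor$ and $h_j=4^{-m}$.

In both cases (7) holds for large $j$, and $r_jh_j\le4j^{16}r_j^{q-1}$. Choose the least $j\ge j_0(a)$ with $8sj^{16}r_j^{q-1}\le c$. The right side of (9) is then at least $cr_j/2=s^{-1/(q-1)-o(1)}$.

*Four Leader Variables:* Use Proposition 6 with $m=\lfloor2^j/j\rfloor$ and $h_j=4^{-m}$, so that (7) holds for large $j$. Choose the least $j\ge j_0(a)$ with
$$4sh_j\le c.\tag{10}$$
Then $r_j=(\log s)^{-1-o(1)}$, and the right side of (9) is at least $cr_j/2$.

*Five or More Leader Variables:* By Proposition 6, (7) holds for large $j$ however small $h_j=4^{-m}$ is. Choose $h_j\to0$ so fast that $\Omega(s)\le cr_{j+1}^2/2$ whenever $4sh_j>c$. For large $s$, the least $j\ge j_0(a)$ satisfying (10) exceeds $j_0(a)$, so $4sh_{j-1}>c$. Hence $\Omega(s)\le cr_j^2/2\le cr_j/2$, and (9) completes the proof. ∎

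The failure of power rates also occurs for a single objective in the class considered in [13].

*Theorem 3:* Let $N\ge4$ and $n\ge3$. There are a problem satisfying Assumptions 1 and 2 and a convex quadratic $F$ such that, for almost every $a\in[0,1]^n$ and all sufficiently large $s$,
$$V_a(F)-V_a^s(F)\ge\begin{cases}(\log s)^{-2-o(1)},&N=4,\\ \Omega(s),&N\ge5,\end{cases}$$
with $\Omega$ prescribed as in Theorem 2. For $n=2$, the same holds with $F$ a difference of two convex functions.

*Proof:* For $n=2$, take $F=F_2$ in the preceding construction. Under (10), Proposition 7 bounds the error below by $r_j^2(c-sh_j)\ge cr_j^2/2$, as required.

For $n\ge3$, construct $f$ with $n-1$ follower variables $y$, and add a follower variable $t$. Let the lower-level problem be
$$\min_{y,t}\ 2t\qquad\text{subj. to } f(x,y)\le t\le M,\quad y\in[-1,2]^{n-1},$$
where $M$ exceeds $f$ on $[-1,2]^{N+n-1}$. Let $F=\frac12|x|^2+\frac12|y|^2-t$.

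For $a\in[0,1]^n$, put $\bar a=(a_1,\dots,a_{n-1})/(2-a_n)$. For almost every $a$, Proposition 7 applies to $\bar a$. The optimal responses are given by $(x,y)\in\Gamma_{\bar a}$ and $t=f(x,y)$.

On the set $t=f(x,y)$, we have $F=F_2$, and the follower's gap is $(2-a_n)\Delta_{\bar a}\le2\Delta_{\bar a}$. Under (10), the error is therefore at least $r_j^2(c-2sh_j)\ge cr_j^2/2$. ∎

*Remark 2:* If $\Delta_a^\gamma$ is an exact penalty for $F$ and $0<\gamma<1$, then $V_a(F)-V_a^s(F)=O(s^{-\gamma/(1-\gamma)})$. Hence the limit $1/q$ for the exponent in Remark 1 cannot be raised. In the problems of Theorem 3, for almost every $a\in[0,1]^n$, no positive power of the gap is an exact penalty.

## VI. Numerical Example

The example of [13] has $N=n=1$ and
$$F=16x^2+9y^2,\qquad f=(x+y-20)^4,\qquad S(x)=[0,\,50-4x].$$
On the unperturbed responses, its upper-level constraint $y\le4x$ amounts to $x\ge4$. We take $X=[4,12]$, which contains both local solutions.

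The set $\Gamma_0$ is the graph of $y=\min\{20-x,\,50-4x\}$. For small $t>0$, the point $(7,13-t)$ has gap $t^4$ and distance $t/\sqrt2$ from $\Gamma_0$. By (1), $E_0(s)$ is at least a constant times $s^{-1/3}$ for large $s$. Theorem 1 gives $E_a(s)\le s^{-1/2+o(1)}$ for almost every $a$. Thus $a=0$ is exceptional here, and the null set in Theorem 1 cannot be omitted.

For the given $F$, the optimal value is $2250$. The point $(6.9,12.3)$, which also satisfies $y\le4x$, has
$$F+100\Delta_0=2123.37+40.96=2164.33.$$
Hence $s=100$, the last value in Table I of [13], is not yet exact when the auxiliary problem is solved globally.

## VII. Summary and Conclusions

Under Assumptions 1 and 2, we determined the sharp convergence rate of the penalty method for almost every linear perturbation of the follower's objective, in the worst case over convex 1-Lipschitz upper-level objectives. If $N\le3$ or $n=1$, the rate is a power of $s$, and a fractional power of the gap is an exact penalty. Otherwise, the rate is logarithmic for $N=4$ and can be arbitrarily slow for $N\ge5$.

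Upper-level constraints involving $y$ were not treated. The matching lower bounds use either one Lipschitz objective, or convex objectives that depend on $a$ and $s$. For one fixed convex objective, Theorem 3 excludes power rates when $N\ge4$ and $n\ge3$, but the best exponents for $N\le4$ or $n\le2$ remain open.

## Appendix A: Proof of Proposition 4

Choose the largest integer $m\ge2$ such that $m^{-2L}\ge\eta$, where $L=\lceil4m\log m\rceil$. Then $m^{-4}\le C\Lambda(\eta)$, where $C$ now denotes absolute constants. We subdivide the unit cube through $L$ generations, splitting a cube of side $\ell$ into $m^8$ children of side $\ell/m^2$. All sides are at least $\eta$.

Call a closed cube *occupied* if it meets $Z$. On an occupied cube of side $\ell$, we have $\|\Phi'\|\le\eta+6\ell\le7\ell$.

Let $Q$ be an occupied cube of side $\ell$ and generation less than $L$. If at least a fraction $1/m$ of its children are unoccupied, remove those children.

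Suppose instead that the fraction is smaller. For an axis-parallel chord of $Q$, let $\lambda\ell$ be the length of its part outside the occupied children. On occupied children, $\|\Phi'\|\le7\ell/m^2$. If $\lambda<1$, then $\|\Phi'\|\le7\ell/m^2+3\lambda\ell$ on the rest of the chord. The variation of $\Phi$ along the chord is therefore at most
$$7\ell^2(m^{-2}+\lambda^2),$$
and this also holds if $\lambda=1$.

Choose $u,u'$ independently and uniformly in $Q$, and join them by changing one coordinate at a time. Each of the four chords used is uniformly distributed among the chords in its direction, so its $\lambda$ has mean at most $1/m$. With probability at least $1/2$, the four values of $\lambda$ sum to at most $8/m$. In that event, $|\Phi(u)-\Phi(u')|\le C\ell^2/m^2$.

Fix $u'$ for which this bound holds for at least half of the points $u$. At least half of the children contain such a point, and the image of each child has diameter at most $14\ell^2/m^2$. Remove these children. The $\eta^2$-neighborhoods of their images lie in one disc of radius $C\ell^2/m^2$. Its area is at most $Cm^{-4}$ times the volume removed.

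Repeat the procedure on the remaining occupied children. The removed cubes have disjoint interiors, so the discs have total area at most $Cm^{-4}$. After $L$ generations, the remaining volume is at most $(1-1/m)^L\le m^{-4}$. Each remaining occupied cube of side $\ell$ has an image whose $\eta^2$-neighborhood has area at most $C\ell^4$. These cubes also contribute at most $Cm^{-4}$. ∎

## Appendix B: Proof of Proposition 6

Put $(\kappa,\lambda)=(4,1/m)$ if $N\le4$, and $(\kappa,\lambda)=(5,1/10)$ if $N\ge5$. Starting from $[0,1]^N$, split each cube into $2^N$ equal cubes, and shrink these concentrically by the factor $1-\lambda$ to obtain its children. Cubes of generation $i$ have side $\ell_i=((1-\lambda)/2)^i$, and
$$\kappa^{-i}\le16\ell_i^2\qquad(1\le i\le m).\tag{11}$$

For each cube $Q$ of generation $i$, choose a smooth $\phi_Q:R^N\to[0,1]$ that equals one on $Q$ and has support in the interior of the unshrunk cube. We can arrange that its derivatives of order $l=1,2$ are at most $C_N(\lambda\ell_i)^{-l}$.

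Label the children of each cube by vectors $d_Q\in\{0,\dots,\kappa-1\}^2$, using $M=\min\{2^N,\kappa^2\}$ distinct labels. Define
$$\tau=c_1\lambda^2\sum_{i=1}^m\kappa^{-i}\sum_{Q\text{ of generation }i}\phi_Q\,d_Q.$$

The shells between the cubes and their unshrunk versions are disjoint. On each shell only one term varies, and outside the shells every $\phi_Q$ is zero or one. Hence the image of $\tau$ lies in finitely many segments. By (11), $\tau$ is admissible when $c_1\in(0,1]$ is small enough, depending only on $N$.

By uniqueness of base-$\kappa$ expansions, $\tau$ takes $M^m$ distinct values on the cubes of generation $m$. These values lie in the lattice $c_1\lambda^2\kappa^{-m}\mathbb Z^2$. The open discs of radius $c_1\lambda^2\kappa^{-m}/2\le4^{-m}$ about them are disjoint, and have total area
$$\frac\pi4\,c_1^2\lambda^4(M/\kappa^2)^m.$$
The ratio $M/\kappa^2$ equals $1/2$ for $N=3$ and $1$ for $N\ge4$, which gives the three bounds. ∎
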